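# The Cost of Outliers in Distributed Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-class SVM with outliers in the coordinator model. A set of $n$ points in the unit ball of $\mathbb{R}^d$ is split among $k$ nodes, and some hyperplane separates all but $z$ of them from the origin with margin $\rho$. The goal is margin $(1-\epsilon)\rho$ with at most $(1+\delta)z$ outliers. Let $m=1/(\epsilon\rho^2)$. For every $\delta>0$ we give a randomized protocol that uses $k(1+\delta^{-2})^{O(m)}\mathrm{poly}(d,m,\log n)$ bits. We prove that $k(1+\delta^{-2})^{\Omega(m)}$ bits are necessary when $\rho\le1/2$, $m$ and $m\ln(1+\delta^{-2})$ exceed a constant, and $d$ and $\log(n/k)$ exceed a fixed polynomial in $m$ and $\log(2+1/\delta)$. Hence polynomial communication is possible exactly when $\delta=\Omega(\sqrt{m/\log m})$, and the soft-margin SVM is optimal among such protocols up to a factor $O(\sqrt{\log m})$. We also show that two nodes must exchange $(n/m)^{1-o(1)}$ bits, almost the whole input, when $\delta$ and $\log n$ are at most a small power of $m$ and $d$ is at least a large constant times $m\log n$.

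**Keywords and phrases** Distributed Algorithm, Communication Complexity, Outliers, SVM

## 1 Introduction

When the training data of a Support Vector Machine (SVM) are stored at several sites, communication is often the main cost of training. Without outliers this cost is small. The problem is then a polytope distance problem, which Gilbert's algorithm [12] solves approximately in few steps [11], and each step is cheap to distribute [18]. With outliers, one must also choose which points to discard, and the problem is no longer convex.

Liu, Ding, Huang and Xu [18] gave a distributed algorithm for this robust problem, based on the Random Gradient Descent (RGD) tree of Ding and Xu [9]. It loses a factor $1-\epsilon$ in the margin $\rho$ and a factor $1+\delta$ in the number of outliers. Its communication is logarithmic in the number of points, but it is proportional to the size of a tree of height $\tilde O(1/(\epsilon\rho)^2)$. The lower bound in [18] is polynomial and concerns the case without outliers. This leaves open whether the exponential factor belongs to the algorithm or to the problem.

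Other distributed algorithms are efficient because they solve a different problem. One family minimizes a convex substitute, such as the $\nu$-SVM [14]. Another gets within a constant factor of the optimal number of errors, but outputs a classifier that is not a hyperplane [2, 6]. Lower bounds linear in the number of outliers are known for matching the optimum exactly [17, 10], but they say nothing for constant $\delta$.

In the centralized setting, Ding [8] sharpened the randomized greedy approach. Diakonikolas, Kane and Manurangsi [7] showed that, for constant $\epsilon$, approximation ratio $\alpha$ is attainable in time exponential in $\tilde O(1/(\alpha\rho)^2)$. They also proved conditional lower bounds on running time, which do not constrain communication.

In this paper we determine the exponent of the communication complexity up to a constant factor. Write
$$m=\frac1{\epsilon\rho^2},\qquad \Gamma=m\ln(1+\delta^{-2}).$$
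Our lower bounds assume $\rho\le1/2$. They are unconditional, and they allow randomness, any number of rounds and unlimited local computation.

1. **The exponent is $\Theta(\Gamma)$.** The problem can be solved with $k\,e^{O(\Gamma)}\mathrm{poly}(d,m,\log n)$ bits (Theorem 15). If $m$ and $\Gamma$ exceed a constant, then $k\,e^{\Omega(\Gamma)}$ bits are needed, on instances where $d$ and $\log(n/k)$ are polynomial in $m$ and $\log(2+1/\delta)$ (Theorem 4).
2. **The soft margin is almost the best efficient method.** It achieves $\delta=O(\sqrt m)$, and polynomial communication is possible if and only if $\delta=\Omega(\sqrt{m/\log m})$ (Corollary 18). The hinge loss was known to be essentially optimal among convex losses [3]. Here the comparison is with all protocols.
3. **Small data sets are hard too.** For fixed $\xi>0$, reaching $\delta=m^{1/2-\xi}$ takes superpolynomial communication already on quasi-polynomially many points. If $\delta$ and $\log n$ are at most a small power of $m$, then two nodes need $(n/m)^{1-o(1)}$ bits in dimension $O(m\log n)$ (Theorem 5).

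The lower bounds have a simple geometric source. We build exponentially many good hyperplanes, each of which can be forbidden without harming the others. A mixture of many of them has too many outliers, and a mixture of a few reveals one of its components. The nodes must therefore find a hyperplane that none of them has forbidden. For the upper bound, we show that when the soft-margin SVM fails, the outliers responsible stand out in some direction. A Gaussian vector finds that direction with just the right probability.

We do not determine the constant in the exponent, or the exact dependence on $n$ when $\delta$ is a large power of $m$.

## 2 Preliminaries

### 2.1 SVM with Outliers in the Coordinator Model

There are $k\ge2$ nodes, each with a private channel to a coordinator. All parties have private random coins. The cost of a protocol is the worst-case number of bits sent, and it must succeed with probability at least $2/3$ on every valid input.

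▶ **Definition 1** (Robust SVM). The parameters $0<\rho\le1$, $0<\epsilon<1$, $\delta>0$ and the positive integers $n,d,z$ are public. A multiset $P$ of $n>(1+\delta)z$ points in the unit ball of $\mathbb R^d$ is split among the nodes. It is promised that some unit vector $w^*$ has $\langle w^*,p\rangle\ge\rho$ for all but at most $z$ points. The coordinator must output a unit vector $w$ with $\langle w,p\rangle\ge(1-\epsilon)\rho$ for all but at most $(1+\delta)z$ points.

This is the $(\epsilon,\delta)$-approximation of [18], with a lower bound $\rho$ on the optimal margin supplied. Supplying it only strengthens our lower bounds. To approximate the optimum itself, run our protocol with accuracy $\epsilon/2$ for geometrically spaced values between $\rho$ and $1$, and keep the best answer that passes a count of its outliers.

Fix $w^*$. A point is an *inlier* if $\langle w^*,p\rangle\ge\rho$, and an *outlier* otherwise. Put $x^*=\rho w^*$ and $\eta=1/\sqrt m$. We say that $p$ *violates* $x$ if $\langle x,p\rangle\le(1-\epsilon)\rho\|x\|$. A vector $x$ is *good* if at most $(1+\delta)z$ points of $P$ violate it. A good vector is nonzero, and $x/\|x\|$ is a correct output.

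### 2.2 Gilbert Algorithm with Random Steps

▶ **Lemma 2.** *If $p$ is an inlier and $\langle x,p\rangle\le(1-\epsilon)\rho\|x\|+\tau$, then*
$$\langle x^*-x,\,p-x\rangle\ge\tfrac12\big(\|x^*-x\|^2+\eta^2\big)-\tau .$$

**Proof.** We have $\langle x^*,p\rangle\ge\rho^2$ and $-2\langle x^*-x,x\rangle=\|x^*-x\|^2+\|x\|^2-\rho^2$. So the left side is at least
$$\tfrac12\big(\|x^*-x\|^2+\rho^2-2(1-\epsilon)\rho\|x\|+\|x\|^2\big)-\tau .$$
The last three terms in the bracket sum to at least $\rho^2(1-(1-\epsilon)^2)\ge\eta^2$. ◀

The next algorithm follows one random branch of an RGD tree. It is a variant of the algorithms in [9, 8], and we include its analysis for completeness.

**Algorithm 1** Random Gilbert path

1. Set $x_0=0$. For $s=0,1,\dots,\lceil16m\rceil$, do lines 2 and 3.
2. If $x_s$ is good, return it.
3. Otherwise pick a uniformly random violator $p$ of $x_s$, and set $x_{s+1}=x_s+\frac2{s+2}(p-x_s)$.

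▶ **Lemma 3.** *Algorithm 1 returns a good vector with probability at least $(1+1/\delta)^{-16m}$.*

**Proof.** Given the past, each pick is an inlier with probability at least $\delta/(1+\delta)$. Let $F_s=\|x^*-x_s\|^2+\eta^2$ and $\lambda=2/(s+2)$. When an inlier is picked, Lemma 2 gives $F_{s+1}\le(1-\lambda)F_s+4\lambda^2$. By induction, $F_s\le16/(s+2)$ as long as all picks are inliers. Since $F_s\ge1/m$, such a run returns after fewer than $16m$ picks. ◀

## 3 Communication Complexity of Robust SVM

Throughout this section $\rho\le1/2$. Our two lower bounds are as follows.

▶ **Theorem 4.** *Suppose that $m$ and $\Gamma$ exceed a sufficiently large absolute constant. For every $k\ge2$ there are $z$, $d=O(m^2\log(2+1/\delta))$ and $n=k\cdot2^{O(m\log(2+1/\delta))}$ for which Robust SVM requires $k\,e^{\Omega(\Gamma)}$ bits. The same holds for all larger $d$ and $n$.*

▶ **Theorem 5.** *Let $k=2$.*

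**(a)** *Fix $0<\xi<1/2$. If $m$ is large and $\delta\le m^{1/2-\xi}$, then Robust SVM requires $m^{\Omega(\log m)}$ bits for some $z,n,d$ with $\log n\le(\log m)^{O(1/\xi)}$ and $d=O(m\log n)$.*

**(b)** *There is an absolute constant $c>0$ with the following property. If $\delta\le m^c$, $\log n\le m^c$ and $d\ge c^{-1}m\log n$, then for some $z\le m$ Robust SVM requires $(n/m)^{1-o(1)}$ bits. Here $o(1)\to0$ as $n/m\to\infty$.*

We prove both theorems by reduction from set disjointness.

▶ **Definition 6** ($k$-DISJ). Node $i$ holds a set $X_i\subseteq[N]$. The task is to decide whether $\bigcap_iX_i$ is empty.

▶ **Lemma 7** ([16, 5]). *$k$-DISJ requires $\Omega(N)$ bits for every $k\ge2$, and $\Omega(kN)$ bits when $k=\Omega(\log N)$. In particular it requires $\Omega(kN/\log N)$ bits for every $k\ge2$.*

### 3.1 The Reduction

▶ **Definition 8** (Scheme). An $(N,z,\alpha,\sigma)$-*scheme* consists of vectors $u_1,\dots,u_N$, a multiset $Q$ of *soft* points, and sets $R_0\ne\emptyset,R_1,\dots,R_N$ of *hard* points. All lie in the unit ball of a Euclidean space, and they satisfy two conditions.

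- *Completeness.* For each $j\in[N]$, we have $\langle u_j,p\rangle\ge\sigma$ for all but at most $z$ soft points, and for all $p\in R_i$ with $i\ne j$.
- *Soundness.* If $\langle w,p\rangle>0$ for all hard points, then $\langle w,p\rangle\le0$ for more than $\alpha z$ soft points.

The *size* of the scheme is $M=N+|Q|+\sum_j|R_j|$.

▶ **Lemma 9.** *Suppose there is an $(N,z,\alpha,\sigma)$-scheme of size $M$ with $\alpha\ge1+\delta$, $\sigma\ge16/\sqrt m$ and $N$ larger than an absolute constant. Then Robust SVM requires $\Omega(kN/\log N)$ bits whenever $n\ge k((1+\delta)z+1)M$ and $d\ge c_0m\log M$, where $c_0$ is an absolute constant.*

**Proof.** By the Johnson–Lindenstrauss lemma [15], some linear map $\Pi$ into $O(m\log M)$ dimensions changes all inner products and squared norms of the $M$ vectors by at most $8/\sqrt m\le1/2$. Apply $\Pi/\sqrt2$ to all of them. The images lie in the unit ball, and completeness holds with $\sigma=4/\sqrt m$. Soundness is preserved because $\langle w,\Pi p\rangle=\langle\Pi^{\mathsf T}w,p\rangle$. From now on we use the images.

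Let $\rho_0=\max\{0,1-2\epsilon\}\rho$, and lift each point $p$ to $\hat p=(\rho_0,p/2)$, which lies in the unit ball. Note that $\rho_0<(1-\epsilon)\rho$ and $\rho_0^2+4/m\ge\rho^2$.

Given an instance of $k$-DISJ, node $i$ takes $\lfloor(1+\delta)z\rfloor+1$ copies of every lifted point of $R_j$, for each $j\in\{0,\dots,N\}\setminus X_i$. Node 1 also takes the lifted soft points. Each node pads its input to a fixed share of $n$ with copies of a lifted point of $R_0$.

Suppose that $j\in\bigcap_iX_i$. The vector $(\rho_0,2u_j/\sqrt m)$ has norm at most $\sqrt{\rho_0^2+4/m}$. Its inner product with all but $z$ input points is at least $\rho_0^2+4/m$. So the promise of Definition 1 holds.

Let $(a,w)$ be a correct output. If $\langle w,p\rangle\le0$, then $\langle(a,w),\hat p\rangle\le\rho_0<(1-\epsilon)\rho$. Hence $w$ is nonpositive on at most $\alpha z$ soft points, and by soundness it is nonpositive on a point of some $R_{j'}$. Because of the multiplicities, no node took $R_{j'}$. Thus $j'\in\bigcap_iX_i$.

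To solve $k$-DISJ, run the SVM protocol, stopping it if it exceeds its cost. The coordinator looks for such an index $j'$, asks all nodes whether $j'\in X_i$, and reports an intersection only if all say yes. This never errs on disjoint inputs, and it adds $O(k\log N)$ bits. Lemma 7 finishes the proof. ◀

### 3.2 Constructing Schemes

Most of our schemes come from the following object.

▶ **Definition 10** (Gadget). An $(N,\ell,C,K,W)$-*gadget*, where $\ell\ge2$ and $K\ge1$, consists of *words* $v_1,\dots,v_N\in\{0,1\}^D$, a set $[q]\subseteq[D]$ of *counted* coordinates, and finitely many affine *tests* $f(v)=b+\langle a,v\rangle$ with $\|(b,a)\|\le K$. We require:

1. each word has at most $W$ ones, exactly $\ell$ of them in counted coordinates;
2. each test is negative at $v_j$ for at most one index $j$;
3. if $v\in\mathbb R^D$ has $f(v)>-1$ for all tests, then more than $C\ell$ counted coordinates of $v$ are at least $1/K$.

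A gadget can be composed with itself, in the spirit of the gap amplification in [1]. This raises the ratio $C$ to a power while the number of tests enters the size only linearly.

▶ **Lemma 11.** *For every integer $r\ge1$, a gadget with $J$ tests yields an $\big(N,\ \ell^r,\ C^r,\ \frac14(K\sqrt W)^{-r}\big)$-scheme of size at most $N+1+(J+1)q^r$.*

**Proof.** A vector $w$ consists of a scalar $w_0$ and a vector $v^\pi\in\mathbb R^D$ for each string $\pi$ over $[q]$ of length less than $r$. Define $x_\emptyset=w_0$ and $x_{\pi a}=(v^\pi)_a$ for $a\in[q]$. We describe points as linear forms in $w$.

- The soft points are $\frac12(K^{-r}w_0-x_\pi)$ for $|\pi|=r$.
- The hard points are $w_0$ and, for each test $(b,a)$ and each $|\pi|<r$, the form $\frac1{2K}\big(bx_\pi+\langle a,v^\pi\rangle+K^{1-r}w_0\big)$.

A hard point goes in $R_j$ if its test is negative at $v_j$. All other hard points go in $R_0$. Every point has norm at most 1.

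For $j\in[N]$, set $w_0=1$ and recursively $v^\pi=x_\pi v_j$. Then $x_\pi\in\{0,1\}$, and exactly $\ell^i$ strings of length $i$ have $x_\pi=1$. The squared norm of this vector is at most $1+W\sum_{i<r}\ell^i\le4W^r$. It has value at least $K^{-r}/2$ on all hard points outside $R_j$, and on all but $\ell^r$ soft points. Dividing it by $2W^{r/2}$ gives $u_j$.

For soundness, let $w$ be positive on all hard points, and scale it so that $w_0=1$. Call $\pi$ *heavy* if $x_\pi\ge K^{-|\pi|}$. If $\pi$ is heavy and $|\pi|<r$, then every test satisfies
$$f(v^\pi/x_\pi)>-K^{1-r}/x_\pi\ge-1 .$$
By condition 3, more than $C\ell$ strings $\pi a$ are heavy. The empty string is heavy, so more than $(C\ell)^r$ strings of length $r$ are heavy. The vector $w$ is nonpositive on their soft points. ◀

We use the standard random construction of list-recoverable codes (see [13]).

▶ **Lemma 12.** *Let $A\ge512$ and $C\ge1$ be integers, let $\ell$ be a positive multiple of 32, and put $q=AC\ell$ and $N=A^{\ell/32}$. There are sets $S_1,\dots,S_N\subseteq[q]$ of size $\ell$ such that, for every $T\subseteq[q]$ with $|T|\le C\ell$, the list*
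$$\mathcal L(T)=\{j:|S_j\cap T|\ge\ell/8\}$$
*has at most $64C$ members. The number of such sets $T$ is at most $A^{2C\ell}$.*

**Proof.** There are at most $(eA)^{C\ell}\le A^{2C\ell}$ sets $T$. Split $[q]$ into $\ell$ equal groups, and let each $S_j$ independently take one uniform element from each group. Then $\mathbb E|S_j\cap T|\le\ell/A$, so the Chernoff bound gives
$$\Pr[j\in\mathcal L(T)]\le(8e/A)^{\ell/8}\le A^{-\ell/16}.$$
Therefore $\Pr[|\mathcal L(T)|>64C]\le(NA^{-\ell/16})^{64C+1}<A^{-2C\ell}$, and a union bound applies. ◀

▶ **Lemma 13.** *For every integer $C\ge1$ and positive multiple $\ell$ of 32, there is a $(512^{\ell/32},\ \ell,\ C,\ 2048C,\ \ell+1)$-gadget with $q=512C\ell$ and $2^{O(C\ell)}$ tests.*

**Proof.** Apply Lemma 12 with $A=512$. Write $v=(x,y)\in\mathbb R^q\times\mathbb R^N$, with $x$ counted, and let $v_j=(\mathbf 1_{S_j},e_j)$. The tests are $-256Cy_j$ for $j\in[N]$, and
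$$f_T(v)=\frac8\ell\sum_{a\notin T}x_a+4\sum_{j\in\mathcal L(T)}y_j-4\qquad(|T|\le C\ell).$$
Their norms are at most $K=2048C$. The test $-256Cy_j$ is negative only at $v_j$. Each $f_T$ is nonnegative at every $v_j$: the second sum ensures this if $j\in\mathcal L(T)$, and the first sum does otherwise.

Suppose that all tests exceed $-1$ at $v$, and let $T=\{a:x_a\ge1/K\}$. Every $y_j$ is below $1/(256C)$. If $|T|\le C\ell$, then $f_T(v)\le 8q/(\ell K)+1-4=-1$, a contradiction. ◀

**Proof of Theorem 4.** We treat large and small $\delta$ separately.

*Case 1: $\delta\ge2^{-10}$.* Let $C=\lceil1+\delta\rceil=O(\delta)$. Since $\Gamma\le m/\delta^2$, we have $m/C^2=\Omega(\Gamma)$. Lemmas 13 and 11 with $r=1$ give a scheme with $z=\ell$, ratio $C$ and $\sigma=\Omega(1/(C\sqrt\ell))$. We can take $\ell=\Theta(m/C^2)$ and keep $\sigma\ge16/\sqrt m$. Then $N=e^{\Omega(\Gamma)}$ and $\log M=O(C\ell)=O(m)$. Lemma 9 gives the theorem.

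*Case 2: $\delta<2^{-10}$.* Apply Lemma 12 with $C=1$ and $A=\lfloor1/(2\delta)\rfloor$. Put $z=q-\ell$, so that $(1+\delta)z\le q-\ell/2$. On vectors $(w_0,x,y)\in\mathbb R\times\mathbb R^q\times\mathbb R^N$ we use the following forms.

- $Q$ contains $x_a-w_0/2$ for each $a\in[q]$.
- $R_j$ contains $w_0/512-y_j$, for $j\in[N]$.
- $R_0$ contains $w_0$ and, for each $T$ of size $\ell/2$, the form
$$g_T=\tfrac38w_0+\sum_{j\in\mathcal L(T)}y_j-\frac2\ell\sum_{a\in T}x_a .$$

At $(1,\mathbf 1_{S_j},e_j)$, exactly $\ell$ soft forms equal $1/2$, every $g_T$ is at least $1/8$, and the form in $R_i$ equals $1/512$ for $i\in[N]\setminus\{j\}$. All forms have norm at most 9. After normalization, completeness holds with $\sigma=\Omega(1/\sqrt\ell)$.

Now let all hard forms be positive, with $w_0=1$. If the soft forms indexed by a set $T$ of size $\ell/2$ were all positive, we would get $g_T<\frac38+\frac{64}{512}-\frac12=0$. So more than $q-\ell/2\ge(1+\delta)z$ soft forms are nonpositive, which is soundness.

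We can take $\ell=\Theta(m)$ and keep $\sigma\ge16/\sqrt m$. Then $N=A^{\ell/32}=e^{\Omega(\Gamma)}$ and $\log M=O(m\log(1/\delta))$. Lemma 9 applies again. ◀

### 3.3 Small Data Sets

The gadget of Lemma 13 has a test for every possible set $T$, so it has far more tests than words. To remove this waste we cut each word into rows, and each test guesses the lists of at most two short blocks. Polynomial fingerprints then match the lists of different rows, much as in the row and column checks used for probabilistically checkable proofs.

▶ **Lemma 14.** *For every integer $C\ge6$ there is an $(N,\ell,C,K,W)$-gadget with $\ell,K,W,q\le C^{O(1)}$, with $N^{1+O(1/C)}$ tests, and with $\log N=(12+o(1))C^8\log C$ as $C\to\infty$.*

**Proof.** Put
$$B=C^4,\qquad L=64C^3,\qquad H=L^2BC^2,\qquad \tau=\frac1{LC^2},\qquad K=\frac{2048C^3}{\tau}.$$
Let $\mathbb F$ be a prime field with $H<|\mathbb F|\le2H$, and regard $[H]$ as a subset of $\mathbb F$. Let $V=\mathbb F^B$. We view an element $g\in V$ both as a vector $(g_1,\dots,g_B)$ and as a polynomial of degree less than $B$.

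Apply Lemma 12 with $A=512$, with $C^3$ in place of $C$, and with a set size $\ell_0=O(B\log|\mathbb F|)$ large enough to give a set $S_g\subseteq[q_0]$ for every $g\in V$. Here $q_0=512C^3\ell_0$, and $|\mathcal L(T)|\le L$ whenever $|T|\le C^3\ell_0$.

*Words.* Take a Reed–Solomon code in $V^B$ with $N=|V|^{B-2B/C}$ codewords, any two of which differ in more than $2B/C$ positions. Call the entries of $s=(s_1,\dots,s_B)\in V^B$ its *rows*. For $t\in[H]$, its *fingerprint* is $F_t(s)=(s_1(t),\dots,s_B(t))\in V$.

The counted coordinates form $2H$ blocks of length $q_0$. In the word of a codeword $s$, each row $i$ has $H/B$ blocks holding $\mathbf 1_{S_{s_i}}$, and each $t\in[H]$ has one block holding $\mathbf 1_{S_{F_t(s)}}$. Thus $\ell=2H\ell_0$. The remaining coordinates, for $\phi,g\in V$, are
$$y_{t,\phi}=\mathbf 1[F_t(s)=\phi],\qquad y_{t,\phi,i,g}=\mathbf 1[F_t(s)=\phi\text{ and }s_i=g].$$
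Each word has $W=\ell+H+HB$ ones. We use the convention $y_{t,\phi,i,\bot}=0$.

*Tests.* The tests are the following functions, each divided by $\tau$. The sets $T,T'\subseteq[q_0]$ have size at most $C^3\ell_0$.

**(i)** For each block $x$ of a row $i$, each $t$ with its block $x'$, and all $T,T'$:
$$\sum_{\substack{g\in\mathcal L(T),\ \phi\in\mathcal L(T')\\ g(t)=\phi_i}}y_{t,\phi,i,g}+\frac2{\ell_0}\Big(\sum_{a\notin T}x_a+\sum_{a\notin T'}x'_a\Big)-1 .$$

**(ii)** For all $t,T'$: $\quad1-\sum_{\phi\in\mathcal L(T')}y_{t,\phi}$.

**(iii)** For all $t,\phi$ and $s^*\in(V\cup\{\bot\})^B$: $\quad(1-\frac1C)\,y_{t,\phi}-\frac1B\sum_iy_{t,\phi,i,s^*_i}$.

All tests have norm at most $K$. There are $N^{O(1/C)}$ tests of types (i) and (ii), and $H|V|(|V|+1)^B=N^{1+O(1/C)}$ of type (iii). It remains to check conditions 2 and 3.

**Claim 1.** *Each test is negative at no more than one word.*

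Consider the word of $s$. In (i), the first sum is 1 if $s_i\in\mathcal L(T)$ and $F_t(s)\in\mathcal L(T')$. Otherwise one of the other two sums exceeds $7\ell_0/8$. So (i) is nonnegative, and (ii) clearly is. Test (iii) is negative only if $s$ differs from $s^*$ in fewer than $B/C$ rows, and at most one codeword does.

**Claim 2.** *Condition 3 holds.*

Suppose that all functions (i)–(iii) exceed $-\tau$ at some vector, and that at most $C\ell$ of its counted coordinates are *large*, meaning at least $1/K$. Call a block *light* if it has at most $C^3\ell_0$ large coordinates. At most $2H/C^2$ blocks are not light.

Hence all but $2B/C^2$ rows have a light block. For each such row $i$, fix one light block and let $T_i$ be its set of large coordinates. Evaluation at $t$ is injective on $\mathcal L(T_i)$ for all but $L^2B=H/C^2$ values of $t$. At least $H/2$ values of $t$ have a light block. By averaging, we can fix such a $t$ and a set $I$ of at least $(1-4/C^2)B$ rows with light blocks, so that evaluation at $t$ is injective on $\mathcal L(T_i)$ for every $i\in I$.

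Let $T'$ be the set of large coordinates in the block of $t$. For $\phi\in\mathcal L(T')$ and $i\in I$, let $s^\phi_i$ be the unique $g\in\mathcal L(T_i)$ with $g(t)=\phi_i$, if there is one. In all other cases let $s^\phi_i=\bot$.

With $T=T_i$, the middle term of (i) is at most $4q_0/(\ell_0K)=\tau$. Therefore $\sum_{\phi\in\mathcal L(T')}y_{t,\phi,i,s_i^\phi}>1-2\tau$ for each $i\in I$. Sum (iii) with $s^*=s^\phi$ over $\phi\in\mathcal L(T')$, and use (ii). This gives
$$\Big(1-\frac4{C^2}\Big)(1-2\tau)\le\Big(1-\frac1C\Big)(1+\tau)+L\tau .$$
Hence $1/C\le5/C^2+3\tau<6/C^2$, which is false for $C\ge6$. ◀

**Proof of Theorem 5.** In both parts we choose a gadget and apply Lemma 11 with the least $r\ge1$ such that $C^r\ge1+\delta$. Thus $C^r\le C(1+\delta)$.

(a) Use Lemma 13 with $\ell=32\lceil\log^2m\rceil$ and $C=\ell^{\lceil1/\xi\rceil}$. For large $m$ we have $K\sqrt W\le C\ell\le C^{1+\xi}$, and so
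$$(K\sqrt W)^r\le\big(2Cm^{1/2-\xi}\big)^{1+\xi}=o(\sqrt m).$$
Moreover $N=m^{\Omega(\log m)}$, $z\le q^r\le m^{O(1)}$ and $\log M=O(C\ell)=(\log m)^{O(1/\xi)}$. Now apply Lemma 9.

(b) Let $c_1$ be a constant such that the gadget of Lemma 14 has at most $N^{1+c_1/C}$ tests. Take the largest $C$ with $N^{1+c_1/C}\le n/m$. The ratio between consecutive values of $\log N$ tends to 1, so $N=(n/m)^{1-o(1)}$.

We have $C\le\log n\le m^c$, so $m\to\infty$ and $C^r\le2m^{2c}$. Each of $(K\sqrt W)^r$, $q^r$ and $z=\ell^r$ is therefore $m^{O(c)}$. If $c$ is small enough, then $z\le m$, $\sigma\ge16/\sqrt m$ and $2((1+\delta)z+1)M\le n$. Lemma 9 applies. ◀

## 4 A Matching Protocol

▶ **Theorem 15.** *For all parameters in Definition 1, Robust SVM has a randomized protocol that uses $k\,e^{O(\Gamma)}\,\mathrm{poly}(d,m,\log n)$ bits.*

For bounded $\delta$, repeating Algorithm 1 suffices. For large $\delta$, Lemma 3 gives the exponent $O(m/\delta)$, and we need $O(m/\delta^2)$. This quadratic dependence appears in [7] for constant $\epsilon$, with extra logarithmic factors in the exponent. We obtain it by a different method. The idea of waiting for a random vector to correlate unusually well with a hidden direction is from Long and Servedio [19].

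### 4.1 Gilbert Algorithm with a Soft Margin

The $\nu$-SVM replaces the convex hull by a *reduced* hull [4], here the convex hull of all averages of $t$ input points. Running Gilbert's algorithm on it is a known method [20]. We need to know what its failure reveals. Fix $h=O(m^2\log(2m))$ such that $(1+\ln h)/h\le(\eta^2/32)^2$.

**Algorithm 2** Soft-margin Gilbert algorithm

1. INPUT: a multiset $P'\subseteq P$ and an integer $t$.
2. Set $x_0=0$. For $s=0,\dots,2h-1$, do lines 3 and 4.
3. If fewer than $t$ points of $P'$ violate $x_s$, return the vector $x_s$.
4. Let $T_s$ be the $t$ points of $P'$ with the smallest $\langle x_s,p\rangle$, and let $v_s$ be their mean. Set $x_{s+1}=(sx_s+v_s)/(s+1)$.
5. Return the weights $\mu_p=\frac1h|\{s:h\le s<2h,\ p\in T_s\}|$ and the point $\bar p=2x_{2h}-x_h$.

The weights satisfy $0\le\mu_p\le1$, $\sum_p\mu_p=t$ and $\sum_p\mu_p(p-\bar p)=0$.

▶ **Lemma 16.** *Let $t\ge2z$ and $\zeta=t\eta/(16z)$. If Algorithm 2 returns weights, then there are a unit vector $u$ and an integer $j\ge0$ with $2^j\zeta\le2$ such that:*

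1. *every inlier with $\mu_p>0$ has $\langle u,p-\bar p\rangle\ge\eta/2$;*
2. *the outliers with $\langle u,p-\bar p\rangle\le-2^j\zeta$ have total weight at least $3^{-j}z$.*

**Proof.** Let $x^\circ$ be the point of least norm in the reduced hull of $P'$, and put $E_s=\|x_s\|^2-\|x^\circ\|^2$. By the choice of $T_s$,
$$2\langle x_s,v_s\rangle\le2\langle x_s,x^\circ\rangle\le\|x_s\|^2+\|x^\circ\|^2 .$$
Expanding $\|sx_s+v_s\|^2$ gives $(s+1)^2E_{s+1}\le s(s+1)E_s+1$. Hence $sE_s\le1+\ln s$ for $s\ge1$. Such $x_s$ lie in the reduced hull, so $\|x_s-x^\circ\|^2\le E_s$. For $h\le s\le2h$ we obtain $\|x_s-x^\circ\|\le\eta^2/32$, and therefore $\|x_s-\bar p\|\le\eta^2/8$.

Every point with $\mu_p>0$ violates one of these $x_s$. It thus satisfies $\langle\bar p,p\rangle\le(1-\epsilon)\rho\|\bar p\|+\eta^2/4$. Write $\Delta=\|x^*-\bar p\|$. For an inlier of positive weight, Lemma 2 gives
$$\langle x^*-\bar p,\,p-\bar p\rangle\ge\Delta^2/2+\eta^2/4\ge\Delta\eta/2 .$$
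Such an inlier exists because $t>z$, so the first inequality forces $\Delta>0$. This proves part 1 with $u=(x^*-\bar p)/\Delta$.

Let $a_p=\langle u,\bar p-p\rangle\le2$. The inliers have total weight at least $t/2$, and $\sum_p\mu_pa_p=0$. So the outliers contribute at least $t\eta/4=4\zeta z$ to this sum. Let $G(a)\le z$ be the weight of the outliers with $a_p\ge a$. Then
$$4\zeta z\le\int_0^\infty G(a)\,da\le\zeta z+\sum_{j\ge0}2^j\zeta\,G(2^j\zeta).$$
Since $\sum_{j\ge0}(2/3)^j=3$, some $j$ has $G(2^j\zeta)\ge3^{-j}z$. This weight is positive, so $2^j\zeta\le2$. ◀

If $t>32z\sqrt m$, then $\zeta>2$ and Algorithm 2 must return a vector. So the soft margin alone achieves $\delta=O(\sqrt m)$, deterministically.

### 4.2 Removing Outliers with a Gaussian Filter

Assume $\delta\ge19$ and set $t=\lfloor(1+\delta)z/10\rfloor$. Then $t\ge2z$ and $\zeta=\Theta(\delta/\sqrt m)$.

**Algorithm 3** Gaussian filter

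1. Set $P'=P$. Repeat lines 2–4 at most $\lceil32/\zeta^2\rceil$ times.
2. Run Algorithm 2 on $P'$ and $t$. If it returns a vector, return that vector.
3. The coordinator draws an integer $j\ge0$ with probability $2^{-j-1}$, and a vector $g\sim N(0,I_d)$. It rounds $g$ to a grid point $\tilde g$ with $\|\tilde g-g\|\le1/2$, and broadcasts $j$, $\tilde g$ and $\bar p$.
4. Each $p\in P'$ with $\langle\tilde g,p-\bar p\rangle\le-3j-1$ is deleted with probability $\mu_p$.

▶ **Lemma 17.** *Algorithm 3 returns a good vector with probability at least $\frac14e^{-O(m/\delta^2)}$.*

**Proof.** Let $\mathbb P$ be the law of a run, and call an execution of lines 3 and 4 a *round*. For the analysis only, define a second law $\mathbb Q$. In each round it takes the pair $(u,j)$ from Lemma 16, with $j$ least, and draws
$$g\sim N(b_ju,\,I_d),\qquad b_j=\frac{3j+2}{2^j\zeta}.$$
Everything else is unchanged. We show that the run succeeds with probability at least $1/2$ under $\mathbb Q$, and then bound the divergence between the two laws.

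Consider one round under $\mathbb Q$, conditioned on the past. The variable $\langle g,p-\bar p\rangle$ is Gaussian with variance at most 4, and rounding $g$ changes it by at most 1.

- For an inlier of positive weight its mean is nonnegative. The inlier is deleted with probability at most $\mu_pe^{-9j^2/8}\le\mu_p3^{-j}$.
- For an outlier counted in part 2 of Lemma 16 its mean is at most $-3j-2$. The outlier is deleted with probability at least $\mu_p/2$.

In expectation, the round therefore deletes at most $3^{-j}t$ inliers and at least $3^{-j}z/2$ outliers. Let $\Phi$ be the sum of $3^{-j}$ over all rounds. There are at most $z$ outliers, so
$$\mathbb E_{\mathbb Q}\Phi\le2. \tag{1}$$

By (1), at most $2t$ inliers are deleted in expectation. Every round has $3^{-j}\ge4^{-j}\ge\zeta^2/4$, so the expected number of rounds is at most $8/\zeta^2$. Apply Markov's inequality to both quantities. With $\mathbb Q$-probability at least $1/2$, the algorithm returns a vector after deleting at most $8t$ inliers. That vector has at most $t+8t+z\le(1+\delta)z$ violators in $P$, so it is good.

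The conditional Kullback–Leibler divergence of one round under $\mathbb Q$ from the same round under $\mathbb P$ is
$$(j+1)\ln2+\frac{b_j^2}2\le\frac{4(j+1)+(3j+2)^2/2}{4^j\zeta^2}\le\frac{c_2\,3^{-j}}{\zeta^2}$$
for an absolute constant $c_2$. The first inequality uses $4^j\zeta^2\le4$. The chain rule and (1) give $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le2c_2/\zeta^2$.

Let $\mathcal E$ be the event that a good vector is returned. By the data processing inequality,
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(\mathcal E)\ln\frac1{\mathbb P(\mathcal E)}-\ln2 .$$
Since $\mathbb Q(\mathcal E)\ge1/2$, we conclude that $\mathbb P(\mathcal E)\ge\frac14e^{-4c_2/\zeta^2}$. ◀

**Proof of Theorem 15.** Each node first rounds its coordinates toward zero to $O(\log(2dm))$ bits, moving every point by at most $\epsilon\rho/4$. It suffices to solve the rounded instance with margin $(1-\epsilon/4)\rho$ and accuracy $\epsilon/2$. This changes $m$ by a constant factor.

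Every iterate of Algorithms 1 and 2 is a rational combination of input points with a common denominator that is polynomial in $n$ and $m$. So an iterate takes $O(d\log(ndm))$ bits. In one step, the coordinator broadcasts the iterate and collects the numbers of violators.

In Algorithm 1, it then picks a node with probability proportional to its count and asks for a random violator. In Algorithm 2, it finds the $t$-th smallest inner product by the selection algorithm of [18], which transfers $O(k\log t)$ numbers. Ties are broken by identifiers. Each node then sends the sum of its points in $T_s$. The weights are computed locally, and line 3 of Algorithm 3 takes $O(kd\log(ndm))$ bits in expectation.

Since $\zeta\ge\eta/8$, Algorithm 3 has $O(m)$ rounds. One run of Algorithm 1 or Algorithm 3 therefore has expected cost $k\,\mathrm{poly}(d,m,\log n)$.

Use Algorithm 1 if $\delta<19$, where $m\ln(1+1/\delta)=O(\Gamma)$. Use Algorithm 3 otherwise, where $m/\delta^2=O(\Gamma)$. By Lemmas 3 and 17, $O(e^{O(\Gamma)})$ independent runs produce a good vector with probability at least $0.9$. The coordinator recognizes it by counting its violators in $P$. Stopping at ten times the bound on the expected total cost loses at most $0.1$ more in probability. ◀

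▶ **Corollary 18.** *Fix $k\ge2$, and let $\delta=\delta(m)$. Robust SVM with $\rho\le1/2$ can be solved for all $n,d,z$ with $\mathrm{poly}(d,m,\log n)$ bits, as $m\to\infty$, if and only if $\delta=\Omega(\sqrt{m/\log m})$.*

**Proof.** If $\delta=\Omega(\sqrt{m/\log m})$, then $\Gamma=O(\log m)$ and Theorem 15 applies. Otherwise, replace $\delta$ by $\max\{\delta,1\}$, which only makes the problem easier. Then $\Gamma\ge m/(2\delta^2)$, so $\Gamma/\log m$ is unbounded. Theorem 4 gives a superpolynomial lower bound on instances with $d=O(m^2)$ and $\log n=O(m)$. ◀

### 4.3 Extension to Two-Class SVM and Streams

The lower bounds carry over to two-class SVM. Let the second class consist of more than $(1+\delta)z$ copies of the origin. These copies cannot all be discarded, so a separating slab of width $(1-\epsilon)\rho$ gives a solution in the sense of Definition 1. We claim the upper bound only for the one-class problem.

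The lower bounds also apply to streaming algorithms. Two parties can simulate an algorithm with $b$ passes and $s$ bits of memory using $O(bs)$ bits, with the second party acting as the coordinator in Lemma 9. So the bounds of Theorems 4 and 5 for $k=2$ hold for the product $bs$, up to a constant factor.
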